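# Affine density of the support determines the rate of approximation of sparse boolean functions by neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many hidden units a one-hidden-layer perceptron network needs to approximate, uniformly on $\{0,1\}^d$, all functions with values in $[0,1]$ that vanish outside a given set $A$ of $k$ points. We show that for a fixed error the answer is, up to powers of $\log k$, the affine density $\chi(A)=\max_{B\subseteq A}|B|/(1+\dim \operatorname{aff}B)$. Error $\varepsilon$ is achieved by $O(\chi(A)\log^5k/\varepsilon^2)$ perceptrons with any sigmoidal activation function, while $\Omega(\chi(A)/\log k)$ Heaviside or logistic perceptrons are necessary. Nothing is assumed about $A$, and $d$ does not enter the bounds. We deduce that for a fixed error the worst support of size $k$ requires $\Theta(k/\log k)$ units.

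## 1 Introduction

A basic problem in the theory of feedforward networks is to find the properties of a function that govern the number of hidden units needed to approximate it. Hlaváčková and Kůrková [9] considered this problem for real-valued functions of $d$ boolean variables. Looking for dimension-independent rates, they singled out the functions that are nonzero at no more than $k$ points, and stated for them a bound of order $d^2k^2/\varepsilon^2$ in a Euclidean norm. One perceptron can isolate one vertex of the cube, so $k$ units suffice in any norm (see Kůrková, Savický and Hlaváčková [11]). To our knowledge, no bound of smaller order was known for arbitrary supports in arbitrary dimension.

More is known when the network has to be correct only at the $k$ given points. Baum [3] showed that $O(\lceil k/d\rceil)$ units realize any dichotomy of $k$ points in general position, and Bubeck et al. [5] treated real labels. For arbitrary points the classical bound is $k-1$ (Sartori and Antsaklis [13]). Vershynin [15] and Rajput et al. [12] replaced general position by a separation condition, using more hidden layers. These results do not settle the problem raised in [9]. Boolean data are often far from general position, and a network approximating a sparse function must also be small at the other $2^d-k$ inputs. Exact covers of subsets of the cube by hyperplanes, studied by Aaronson et al. [1], do respect those inputs, but some supports admit no saving beyond a constant factor in this way.

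We determine the number of hidden units for *every* support, up to logarithmic factors, with a fixed error in the maximum norm. It equals the largest number of points per dimension in an affine subspace. Thus the only obstruction is the one found by counting parameters on each subspace. The upper bound holds on every finite subset of $\mathcal R^d$, so it also extends Baum's theorem, up to logarithmic factors, to data in arbitrary position. For the whole class considered in [9] we obtain the exact order $k/\log k$.

Like Baum, we pass hyperplanes through groups of points. In our setting the hyperplanes cannot avoid all other inputs, so we average many of them and arrange that no input is hit by accident too often. We use a lemma of Dvir and Shpilka [7] on locally decodable codes, and a duality argument familiar from contention resolution schemes [6]. Our selection theorem is related in spirit to the Sylvester–Gallai theorem for flats of Bonnice and Edelstein [4].

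## 2 Perceptrons and affine subspaces

By $\mathcal R$ we denote the real numbers. Logarithms are to base 2, all implied constants are absolute, and $0<\varepsilon<1/2$ throughout. The input set $X$ is a finite subset of $\mathcal R^d$, the main case being $X=\{0,1\}^d$.

A function $\sigma:\mathcal R\to[0,1]$ is *sigmoidal* if it tends to 0 at $-\infty$ and to 1 at $+\infty$. Examples are the Heaviside function, which is the indicator of $[0,\infty)$, and the logistic function $1/(1+e^{-t})$. A network with $n$ $\sigma$-perceptrons computes
$$g(x)=\sum_{i=1}^n w_i\sigma(v_i\cdot x+b_i)$$
with arbitrary real parameters. For $A\subseteq X$, let $N_\sigma(A,X,\varepsilon)$ be the least $n$ such that every $f:X\to[0,1]$ vanishing outside $A$ satisfies $\max_{x\in X}|f(x)-g(x)|\le\varepsilon$ for some such $g$.

We identify $x\in\mathcal R^d$ with $(1,x)\in\mathcal R^{d+1}$. Then distinct points are non-parallel vectors, affine functions become linear, and $\operatorname{rank}B=\dim\operatorname{span}B=1+\dim\operatorname{aff}B$. The *affine density* of a nonempty set $A$ is
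$$\chi(A)=\max_{\emptyset\ne B\subseteq A}\frac{|B|}{\operatorname{rank}B}.$$
So a subspace $W$ of $\mathcal R^{d+1}$ contains at most $\chi(A)\dim W$ points of $A$. By Edmonds' theorem [8], $\lceil\chi(A)\rceil$ is the least number of affinely independent sets that partition $A$.

**Lemma 2.1** *Let $\sigma$ be sigmoidal and let $F_1,\dots,F_n$ be subspaces of $\mathcal R^{d+1}$. Every linear combination of their indicators is a uniform limit on $X$ of networks with $2n$ $\sigma$-perceptrons. In particular, $N_\sigma(A,X,\varepsilon)\le2|A|$.*

**Proof:** For a subspace $F$, choose a linear function $\ell$ that vanishes on $F$ and at no point of $X\setminus F$. Choose $\tau>0$ with $|\ell|>\tau$ on $X\setminus F$. As $r\to\infty$, the function $\sigma(r(\ell+\tau))-\sigma(r(\ell-\tau))$ tends on $X$ to the indicator of $F$. For the last claim use the spans of single points. □

We call $x\in X$ a *stray point* of a set $Z$ if $x\in\operatorname{span}Z$ and $x\notin Z$. The next example shows that stray points matter even when $\chi(A)=1$, and that no bound in terms of $\chi(A)$ and $\varepsilon$ alone is possible.

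**Proposition 2.2** *Let $A$ consist of the $d+1$ affinely independent points $a_j=1^j0^{d-j}$. If $d+1>2^{n+2^n}$, then no network with $n$ Heaviside perceptrons approximates the indicator of $A$ on $\{0,1\}^d$ with error less than $1/2$.*

**Proof:** More than $2^{2^n}$ of the points give the same outputs in the hidden layer. By the Erdős–Szekeres theorem, a sequence of length greater than $s^2$ has a monotone subsequence of length greater than $s$. Applying this $n$ times, we find among these points $a_i,a_j,a_l$, with $i<j<l$, along which the input of each perceptron is monotone. The vertex $x=a_i-a_j+a_l$ is not in $A$. The input of each perceptron at $x$ lies between its inputs at $a_i$ and $a_l$, so the network has the same value at $x$ as at $a_i$. □

## 3 A selection theorem

In this section we construct a random subset of the support that is large, yet rarely has any given input as a stray point. We first recall the bound of Dvir and Shpilka [7], with a proof of the form that we need.

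For a finite set $P$ of pairwise non-parallel nonzero vectors and a nonzero vector $y$, let $\nu_P(y)$ be the number of $a\in P$ for which there is $a'\in P$ such that $a,a',y$ are pairwise non-parallel and linearly dependent.

**Lemma 3.1** *If $y_1,\dots,y_s$ are linearly independent, then $\sum_i\nu_P(y_i)\le|P|(\log|P|+2)$.*

**Proof:** Extend the $y_i$ to a basis, and scale each vector of $P$ so that its first nonzero coordinate is 1. For each $i$, group the vectors not parallel to $y_i$ according to the plane that they span with $y_i$. Then $\nu_P(y_i)$ is the total size of the groups with at least two members. In such a group the vectors become parallel when coordinate $i$ is deleted. Let $j\neq i$ be the first index at which these shortened vectors are nonzero.

If $j>i$, then all members but at most one, and hence at least half, have their first nonzero coordinate at $i$. The total size of these groups, summed over $i$, is therefore at most $2|P|$.

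If $j<i$, then the members differ only in coordinate $i$. Let $s_i$ be the total size of these groups. For $a$ uniform in $P$, the Shannon entropy satisfies
$$\sum_i\frac{s_i}{|P|}\le\sum_iH(a_i\mid a_l,\ l\ne i)\le H(a)=\log|P|.\qquad\square$$

**Theorem 3.2** *Let $A\subseteq X$ have $k\ge2$ points and let $0<\delta\le1$. Put $\chi=\chi(A)$, $L=\log k+2$ and $q=\delta/(768\chi L)$. For every nonempty $B\subseteq A$ there is a random set $Z\subseteq B$, with span $F$, such that*

*(i) $\mathbb E|Z|=q|B|$;*

*(ii) every $x\in X$ is a stray point of $Z$ with probability at most $\delta q$;*

*(iii) every subspace $U$ of dimension $u\ge3$ satisfies $\Pr[\dim(U\cap F)\ge u/2]\le2^{-u}$.*

**Proof:** Put $b=|B|$. The distributions satisfying (i) and (iii) form a compact convex set. By the minimax theorem, it suffices to find, for each probability measure $\mu$ on $X$, one of them with $\mathbb E\mu(F\setminus Z)\le\delta q$. We shall obtain (iii) together with
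$$\mathbb E|Z|\ge qb,\qquad \mathbb E\mu(F\setminus Z)\le\frac{\delta\,\mathbb E|Z|}{b}.\tag{1}$$
Replacing $Z$ by the empty set with a suitable probability then completes the proof.

Put $D=b/(12\chi)$ and $m=\lfloor\delta D/(16L)\rfloor=\lfloor4qb\rfloor$. If $m=0$, any single point of $B$ satisfies (1) and (iii). So assume $m\ge1$. Then $m\ge2qb$, and $m\le D/48$ because $L\ge3$. Let $\pi$ be the sum of $\mu$ and the uniform probability measure on $B$.

*The process.* We choose points $a_1,a_2,\dots$ one at a time and write $F_t=\operatorname{span}\{a_1,\dots,a_t\}$, with $F_0=\{0\}$. We also maintain a subspace from which no further point may be chosen. Let $W_{-1}=\{0\}$, and let $W_t$ maximize
$$\pi(W)-\frac{\dim W}{D}$$
among the subspaces containing $W_{t-1}+F_t$.

This maximum is nonnegative for $t=0$ and falls by at most $1/D$ in each step. Since $\pi(X)=2$, we get $\dim W_t\le2D+t\le3D$ for $t\le m$. Hence $|B\cap W_t|\le b/4$. Comparing $W_t$ with $W_t+\operatorname{span}Y$ also gives
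$$\pi(Y)\le\frac{\operatorname{rank}_tY}{D}\qquad\text{for all }Y\subseteq X\setminus W_t,\tag{2}$$
where $\operatorname{rank}_t$ denotes rank modulo $F_t$.

Call $x\in X$ *tied at time $t$* if $x\notin W_t$ and $F_t+\mathcal Rx=F_t+\mathcal Ra$ for some $a\in B\setminus\{x\}$. Let $M_t$ be the set of points tied at some time up to $t$. Note that $M_0=\emptyset$.

If $t=m$ or $\pi(M_t)>1/4$, stop and put $Z=\{a_1,\dots,a_t\}$ and $M=M_t$. Otherwise choose $a_{t+1}$ uniformly from
$$C_t=B\setminus(W_t\cup M_t).$$
This set has at least $b/2$ points, and they are pairwise non-parallel modulo $F_t$.

*Few points become tied.* Condition on the first $t$ steps, and suppose that the process continues. Work modulo $F_t$, and let $P\supseteq C_t$ contain one representative of each direction occurring in $B\setminus F_t$.

Suppose that $x\in M_{t+1}\setminus M_t$, and let $a'\in B\setminus\{x\}$ witness this. Then $x\notin W_t$, and $x,a',a_{t+1}$ are linearly dependent. Neither $x$ nor $a'$ is parallel to $a_{t+1}$, since they lie outside $F_{t+1}$. They are not parallel to each other, since $x$ was not tied at time $t$. So a given $x\notin W_t$ becomes newly tied with probability at most $2\nu_P(x)/b$.

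The sets $Y_j=\{x\in X\setminus W_t:\nu_P(x)\ge j\}$ are nested. Extending bases from the smallest set to the largest, we obtain a set $I$, independent modulo $F_t$, with $|I\cap Y_j|=\operatorname{rank}_tY_j$ for all $j\geq 1$. By (2) and Lemma 3.1,
$$\sum_{x\notin W_t}\pi(x)\nu_P(x)=\sum_{j\ge1}\pi(Y_j)\le\frac1D\sum_{y\in I}\nu_P(y)\le\frac{bL}{D}.$$
Each step thus increases $\pi(M_t)$ by at most $2L/D$ in expectation, and
$$\mathbb E\pi(M)\le 2Lm/D\le\delta/8.$$
By Markov's inequality, the process stops before time $m$ with probability at most $1/2$. Hence $\mathbb E|Z|\ge m/2\ge qb$.

*Stray points.* Let $x$ be a stray point of $Z$, and take $t$ with $x\in F_{t+1}\setminus F_t$. Then $x$ is parallel to $a_{t+1}$ modulo $F_t$. As $a_{t+1}\notin W_t$, also $x\notin W_t$, so $x\in M_t$. For a given $x\in M_t\setminus F_t$, at most one point of $C_t$ is parallel to $x$ modulo $F_t$. Therefore
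$$\mathbb E\mu(F\setminus Z)\le m\cdot\frac2b\cdot\mathbb E\pi(M)\le\frac{\delta m}{4b},$$
which proves (1).

*Intersections with a subspace.* The dimension of $U\cap F_t$ increases only when $a_{t+1}\in U+F_t$, and then by one. By (2), at most $bu/D$ points of $C_t$ lie in $U+F_t$. So each step gives an increase with conditional probability at most $2u/D$. With $s=\lceil u/2\rceil$, the probability of at least $s$ increases is at most
$$\binom ms\Big(\frac{2u}{D}\Big)^s\le\Big(\frac{4em}{D}\Big)^s\le4^{-s}\le2^{-u}.\qquad\square$$

## 4 Rates of approximation of functions with a given support by one-hidden-layer perceptron networks

We now average the subspaces supplied by Theorem 3.2. Property (ii) controls the error at each single input, but a union bound over the cube would cost a factor of $d$. Property (iii) lets us count intersections of subspaces instead of inputs.

**Theorem 4.1** *Let $\sigma$ be any sigmoidal function, $X\subset\mathcal R^d$ any finite set, and $A\subseteq X$ a set of $k\ge2$ points. Then*
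$$N_\sigma(A,X,\varepsilon)=O\Big(\frac{\chi(A)\log^5k}{\varepsilon^2}\Big).$$

**Proof:** Take $L$ and $q$ from Theorem 3.2 with $\delta=\varepsilon/(20L)$, and put
$$T=\lceil40L^2/\varepsilon\rceil,\qquad n=\lceil2TL/q\rceil,\qquad\lambda=\delta qn.$$
Then $n=O(\chi(A)L^5/\varepsilon^2)$ and $\lambda\le3\delta TL=3\varepsilon T/20$. By Lemma 2.1 we may assume $n<k$, and so $T<k$.

Let $f:X\to[0,1]$ vanish outside $A$. We perform $n$ rounds. In round $i$, let $B_i$ be the set of points $a\in A$ selected fewer than $\lfloor Tf(a)\rfloor$ times so far. Select $Z_i\subseteq B_i$ according to Theorem 3.2, taking $Z_i=\emptyset$ if $B_i$ is empty, and put $F_i=\operatorname{span}Z_i$.

Before round $i$, the number of selections still missing is at most $T|B_i|$. By (i), its expectation shrinks in each round by a factor $1-q/T$ or better. After $n$ rounds it is at most $kTe^{-2L}\le1/16$. So with probability at least $15/16$, every $a\in A$ is selected exactly $\lfloor Tf(a)\rfloor$ times.

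Let $s(x)$ be the number of rounds in which $x$ is a stray point. For $a\in A$, property (ii) gives
$$\mathbb E\,2^{s(a)}\le(1+\delta q)^n\le e^\lambda.\tag{3}$$

To handle the other inputs, for a set $J$ of rounds put $U_J=\operatorname{span}A\cap\bigcap_{i\in J}F_i$. Call $J$ *live* if $U_J$ contains a point of $X\setminus A$. Define
$$\omega(u)=k^{\min(u,L)+\log u},\qquad\Phi_i=\sum_{J\subseteq\{1,\dots,i\}\text{ live}}\omega(\dim U_J).$$
The function $\omega$ is increasing, and $1\le\omega(u)\le2^{2L^2}$ for $1\le u\le k$.

Condition on the rounds before $i$. For a set $J$ of earlier rounds, $J\cup\{i\}$ can be live only if $J$ is. Fix a live $J$, and put $u=\dim U_J$ and $u'=\dim(U_J\cap F_i)$. There are three cases.

- If $u'=u$, then a point of $(X\setminus A)\cap U_J$, fixed before round $i$, is a stray point of $Z_i$. By (ii) this has probability at most $\delta q$.
- If $u'<u$, and either $u\le L$ or $u'\le u/2$, then $J\cup\{i\}$ contributes at most $\omega(u)/k$ to $\Phi_i$.
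- Otherwise $u>L\ge3$ and $u'>u/2$. By (iii) this has probability at most $2^{-u}\le1/k$.

So the conditional expectation of $\Phi_i$ is at most $(1+\delta q+2/k)\Phi_{i-1}$. Since $n<k$,
$$\mathbb E\Phi_n\le2^{2L^2}e^{\lambda+2}.\tag{4}$$

If $x\notin A$ and $s(x)\ge1$, then every subset of the rounds in which $x$ is stray is live, so $2^{s(x)}\le\Phi_n$. By (3) and (4),
$$\mathbb E\max_{x\in X}2^{s(x)}\le2^{2L^2+4}e^\lambda.$$
Hence, with probability at least $1/2$, all $x\in X$ satisfy
$$s(x)\le2L^2+5+\tfrac32\lambda\le3L^2+\tfrac9{40}\varepsilon T\le\tfrac3{10}\varepsilon T.$$

Fix an outcome for which this holds and no selection is missing. For every $x\in X$,
$$\frac1T\sum_{i=1}^n\mathbf 1_{F_i}(x)=\frac{\lfloor Tf(x)\rfloor+s(x)}{T},$$
which is within $\varepsilon/2$ of $f(x)$. Lemma 2.1 gives the required network with $2n$ perceptrons. □

The lower bound is a standard counting argument. For the logistic function it follows Bartlett and Williamson [2]. We shall use the following fact several times.

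(∗) If $Y\subseteq\{0,1\}^d$ has rank $\rho$, then the projection onto some $\rho$ of the $d+1$ coordinates, the constant one among them, is injective on $\operatorname{span}Y$. In particular, $\operatorname{span}Y$ contains at most $2^{\rho-1}$ vertices.

**Proposition 4.2** *Let $Y$ be a finite set of rank $\rho\geq 1$. Suppose that $\sigma$ is the Heaviside function, or that $\sigma$ is logistic and $Y\subseteq\{0,1\}^d$. Then at most $(4e|Y|)^{n(\rho+1)}$ subsets of $Y$ have indicators that networks with $n$ $\sigma$-perceptrons approximate on $Y$ with error less than $1/2$.*

**Proof:** Thresholding a $p$-dimensional space of functions at a fixed level gives a class of VC dimension at most $p$, and hence at most $(|Y|+1)^p$ subsets of $Y$ [14]. In the Heaviside case, apply this to each hidden unit with $p=\rho$, and then to the output with $p=n$.

In the logistic case, (∗) shows that for $x\in Y$ the number $e^{-v\cdot x-b}$ is a monomial of degree at most $\rho$ in $\rho$ positive parameters. After clearing denominators, the sign of $g(x)-1/2$ is that of a polynomial of degree at most $p=n(\rho+1)$ in $p$ variables. By Warren's theorem [16], $M\ge p$ polynomials of degree at most $\Delta$ in $p$ variables have at most $(4e\Delta M/p)^p$ strict sign patterns. This gives the claim if $|Y|\ge p$, and otherwise the bound $2^{|Y|}$ does. □

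Applying this to the $2^{|B|}$ subsets of a set $B\subseteq A$ that attains $\chi(A)$, we obtain our main result.

**Corollary 4.3** *Let $\sigma$ be the Heaviside or the logistic function. For every $d$ and every $A\subseteq\{0,1\}^d$ with $k\ge2$ points,*
$$\frac{\chi(A)}{2\log(4ek)}\le N_\sigma(A,\{0,1\}^d,\varepsilon)\le O\Big(\frac{\chi(A)\log^5k}{\varepsilon^2}\Big).$$

In the language of memorization, the case $X=A$ reads as follows.

**Corollary 4.4** *Any labels in $[0,1]$ on any set $A\subset\mathcal R^d$ of $k\ge2$ points can be fitted within $\varepsilon$ by $O(\chi(A)\log^5k\,\log(1/\varepsilon))$ perceptrons with any sigmoidal activation function. Some binary labels require $\chi(A)/(2\log(4ek))$ Heaviside perceptrons.*

**Proof:** Apply Theorem 4.1 with error $1/4$ to the positive and negative parts of the residual, rescaled to have maximum norm 1. This halves the residual, and we repeat it $\lceil\log(1/\varepsilon)\rceil$ times. The lower bound follows from Proposition 4.2 as above. □

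To use these estimates one needs bounds on $\chi(A)$. Always $\chi(A)\ge k/(d+1)$. The following proposition gives two cases in which the density can be far below $k$.

**Proposition 4.5** *(a) If $A\subseteq\{0,1\}^d$ has $k$ points, each with at most $w\geq 1$ ones, then $\chi(A)\le k^{1-1/w}$.*

*(b) If $d\ge2$ and $A$ consists of $k\le2^{d/4}$ independent uniformly random vertices, then $\chi(A)\le\lceil k/\lfloor d/2\rfloor\rceil$ with probability at least $1-2^{-d/4}$.*

**Proof:** (a) Let $B\subseteq A$ have rank $\rho$. By (∗), each point of $B$ is determined by its at most $w$ ones among $\rho-1$ coordinates. So $|B|\le\rho^w$ and $|B|/\rho\le|B|^{1-1/w}$.

(b) Split the points into consecutive blocks of $\lfloor d/2\rfloor$, the last possibly shorter. By (∗), a point lies in the span of its predecessors in the block with probability at most $2^{-d/2}$. So with the stated probability all blocks are independent sets. □

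Finally, we remove the logarithmic gap for the class of all supports of size $k$. We use the theorem of Kane and Tao [10] that for every $B\subseteq\{0,1\}^d$, the equation $a_1+a_2=a_3+a_4$ has at most $|B|^{\log 6}\le|B|^{2.6}$ solutions in $B^4$.

It implies that for nonzero reals $\alpha,\beta,\gamma$ and any vector $y$,
$$|\{(a,a',a'')\in B^3:\alpha a+\beta a'+\gamma a''=y\}|\le|B|^{1.8}.\tag{5}$$
Indeed, let $r(z)$ count the pairs in $B^2$ with difference $z$. By the Cauchy–Schwarz inequality, applied twice, the square of the left side is at most
$$|B|\sum_zr(z/\alpha)r(z/\beta)\le|B|\sum_zr(z)^2\le|B|^{3.6}.$$

**Theorem 4.6** *Let $\sigma$ be sigmoidal and $k\ge2$. For every $d$, every $f:\{0,1\}^d\to[0,1]$ with at most $k$ nonzero values can be approximated uniformly within $\varepsilon$ by*
$$O\Big(\frac{k}{\varepsilon\log k}\Big)$$
*$\sigma$-perceptrons. If $d\ge2\log k$ and $\sigma$ is the Heaviside or the logistic function, some such $f$ requires $\Omega(k/\log k)$.*

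**Proof:** For the lower bound, apply Proposition 4.2 to a subcube of dimension $\lceil2\log k\rceil$. It has at least $k^k$ subsets of size $k$, so $k\log k=O(n\log^2k)$.

For the upper bound, Lemma 2.1 allows us to assume that $k$ is large and $\varepsilon\ge1/\log k$. As long as possible, remove from the support a *piece*, that is, a set $A'$ with $|A'|>k^{0.99}\operatorname{rank}A'$. There are at most $k^{0.01}$ pieces, each of rank at most $k^{0.01}$. The remainder $A_0$ is empty or has density at most $k^{0.99}$. By Theorem 4.1 (or Lemma 2.1 if $|A_0|\le1$), the function $f\mathbf 1_{A_0}$ is approximated within $\varepsilon/2$ by $O(k^{0.99}\log^7k)$ perceptrons.

Put $T=\lceil24/\varepsilon\rceil$ and $m=\lfloor0.01\log k\rfloor$. For each piece $A'$ and each $t=1,\dots,T$, split the set $\{a\in A':f(a)\ge t/T\}$ into groups as follows. While more than $k^{0.98}$ points remain, remove a uniformly random ordered $m$-tuple of distinct points. Make each point left over a group by itself. There are at most $Tk/m=O(k)$ random groups and at most $Tk^{0.99}$ single points. Each point $a$ of a piece belongs to $\lfloor Tf(a)\rfloor$ groups.

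We claim that, conditionally on the earlier groups, a fixed vertex $x$ is a stray point of the next random group with probability at most $k^{-1.1}$. Let $B$ be the set from which the group is drawn, and put $b=|B|>k^{0.98}$. A stray point is a combination, with nonzero coefficients, of an independent subfamily of the group. This subfamily has at least three members, because no three vertices are collinear.

Fix the positions of the subfamily in one of at most $2^m$ ways. Condition on all its members but three, say $a,a',a''$. We may assume that the conditioned members are independent, and we denote their span by $V$. By (∗), there is a set $Q$ of at most $k^{0.01}$ coordinates whose projection is injective on $\operatorname{span}B$. Fix $Q_0\subseteq Q$ of size $\dim V$ whose projection is injective on $V$.

For any triple that completes the subfamily, $Q_0$ can be extended by three coordinates from $Q$ so that the projection is injective on $V+\operatorname{span}\{a,a',a''\}$. The coefficients of $x$ then solve a nonsingular system. This system is determined by the three added coordinates and by the bits of $a,a',a''$ in at most $m$ positions. So the triple satisfies one of at most $k^{0.03}8^m$ fixed equations of the form in (5). It is uniformly distributed over at least $b^3/2$ possibilities. The probability in the claim is therefore at most
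$$2\cdot16^mk^{0.03}b^{-1.2}\le2k^{-1.106}\le k^{-1.1}.$$

By (∗), each random group has at most $2^m$ stray points, and single points have none. If a vertex is stray for twelve groups, consider the first of them and apply the claim to eleven later ones. The probability that such a vertex exists is at most
$$O(k)\cdot2^m\cdot\big(O(k)\,k^{-1.1}\big)^{11}=O(k^{-0.09})<1.$$
Fix an outcome with no such vertex. The sum of the indicators of the spans of all groups, divided by $T$, is within $11/T<\varepsilon/2$ of $f-f\mathbf 1_{A_0}$ on the whole cube. There are $O(k/(\varepsilon\log k))$ groups, so Lemma 2.1 completes the proof. □

## 5 Conclusion

For a fixed uniform error, the number of Heaviside or logistic perceptrons needed for the functions with a given support equals the affine density of that support, up to powers of $\log k$. The upper bound holds for every sigmoidal activation function and has no factor depending on $d$. For random sparse supports the number is about $1+k/d$, so a larger dimension reduces the number of hidden units. For the worst supports it is of exact order $k/\log k$.

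We have not determined the best powers of $\log k$ and $1/\varepsilon$ in Theorem 4.1, and our proof does not give an algorithm running in time polynomial in $k$ and $d$. With a threshold at the output, our networks compute sparse boolean-valued functions exactly. Whether $o(k)$ Heaviside perceptrons always suffice for their exact representation with a linear output remains open.
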